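# A Mean Value Proof of the Lyapunov Theorem for Distributional Input-to-State Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Pascual and Martínez that a perturbed flow of probability measures is distributionally Input-to-State Stable (dISS) whenever it admits a dISS Lyapunov functional. The standard proofs of such results obtain the transient bound from a scalar comparison principle or from a superposition theorem. We use neither. The mean value theorem selects one instant of the trajectory, and three inequalities at that instant give a $\mathcal{KL}$ bound by an explicit formula. As in the original statement, solutions are assumed to exist, and the decay rate is only continuous and positive definite. The input gain is unchanged, and the shift assumption on the inputs is not needed.

## I. Introduction

A large swarm is conveniently described by a probability measure, and its deviation from a target by the Wasserstein distance. To quantify how disturbances affect this deviation, Pascual and Martínez [1] introduced distributional Input-to-State Stability (dISS). Their main theorem [1, Theorem 4.3] states that a dISS Lyapunov functional certifies dISS. Their robustness results for gradient flows rest on it.

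Results of this type originate with Sontag [2] and Sontag and Wang [3]. They were extended to infinite-dimensional systems in [4]; see [5, Theorem II.12] for a recent version. The proof in [1] adapts that of [4]. It shows that a sublevel set is invariant, derives a closed differential inequality outside that set, and invokes a comparison principle such as [6, Lemma 4.4]. The $\mathcal{KL}$ function is constructed inside this last result.

A second route establishes stability and uniform attractivity separately, and then combines them through a superposition theorem [7], [8]. In this case, the $\mathcal{KL}$ function is constructed inside the superposition theorem.

*Statement of Contributions:* We prove [1, Theorem 4.3] in full, using only the mean value theorem and elementary properties of continuous functions on compact intervals. Two ingredients are classical. The sublevel threshold and the resulting gain come from [2], [3]. The bound of elapsed time multiplied by decay rate by the initial Lyapunov value is the usual residence-time estimate of Lyapunov's direct method; see [9]. Our contribution is to turn that estimate into a $\mathcal{KL}$ bound in one line, through formula (5) below, which we have not seen elsewhere. We also extend the argument to functionals that are only absolutely continuous along trajectories, and illustrate it on the gradient flows of [1].

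*Notation:* Let $\Omega\subset\mathbb R^d$ be a domain, not necessarily compact. We write $\mathcal P_2(\Omega)$ for the probability measures on $\Omega$ with finite second moment. The inner product and norm of $L^2(\Omega;\mathrm d\rho)$ are $\langle\cdot,\cdot\rangle_\rho$ and $\|\cdot\|_\rho$. Inputs take values in a normed space $\mathcal U$ and are bounded, with $\|u\|_c=\sup_{t\ge0}\|u_t\|_{\mathcal U}$.

## II. Preliminaries

We need only two notions.

**Definition 2.1** *(Wasserstein Distance):* For $\rho,\nu\in\mathcal P_2(\Omega)$,
$$
W_2^2(\rho,\nu)=\inf_\pi\int_{\Omega\times\Omega}|x-y|^2\,\mathrm d\pi(x,y),
$$
where $\pi$ ranges over the couplings of $\rho$ and $\nu$. For a nonempty set $\mathfrak P$, we put $W_2(\rho,\mathfrak P)=\inf_{\nu\in\mathfrak P}W_2(\rho,\nu)$. •

**Definition 2.2** *(Comparison Functions):* A continuous $\alpha:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is *positive definite* if it vanishes exactly at $0$. It is in $\mathcal K$ if it is also strictly increasing, and in $\mathcal K_\infty$ if it is moreover unbounded. A continuous $\beta:\mathbb R_{\ge0}^2\to\mathbb R_{\ge0}$ is in $\mathcal{KL}$ if $\beta(\cdot,t)\in\mathcal K$ for each $t$, and $\beta(r,\cdot)$ decreases strictly to $0$ for each $r>0$. •

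## III. Problem Formulation

Consider the perturbed continuity equation
$$
\partial_t\rho_t=-\nabla\cdot\big(\rho_t\,\Xi(\rho_t,u_t)\big), \tag{1}
$$
with no flux through $\partial\Omega$. Following [1], we assume that its solutions exist for all $t\ge0$. Let $\mathfrak P^*\subset\mathcal P_2(\Omega)$ be a nonempty target set. In [1] this is the set of stationary points of the unperturbed flow, but the argument applies to any choice. Along a trajectory, we abbreviate
$$
w(t)=W_2(\rho_t,\mathfrak P^*).
$$

**Problem 1:** Given a dISS Lyapunov functional for (1), write down the functions in the dISS estimate and verify that estimate directly. •

## IV. dISS for Continuity Equations

### A. dISS notions and the Lyapunov theorem

We first recall [1, Definitions 4.1 and 4.2].

**Definition 4.1** *(Distributional ISS):* The flow (1) is *dISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that, for every input and every trajectory,
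$$
w(t)\le\beta(w(0),t)+\gamma(\|u\|_c),\qquad t\ge0. \quad\bullet
$$

**Definition 4.2** *(dISS Lyapunov Functional):* Let $V:\mathcal P_2(\Omega)\to\mathbb R_{\ge0}$ be such that $v(t)=V(\rho_t)$ is differentiable along trajectories. It is a *dISS Lyapunov functional* if there are $\psi_1,\psi_2\in\mathcal K_\infty$, $\chi\in\mathcal K$ and a continuous positive definite $\alpha$ such that, along every trajectory and for all $t\ge0$,
$$
\psi_1(w(t))\le v(t)\le\psi_2(w(t)), \tag{2}
$$
$$
w(t)\ge\chi(\|u_t\|_{\mathcal U})\ \Longrightarrow\ \dot v(t)\le-\alpha(w(t)). \tag{3}
$$

The following is [1, Theorem 4.3], with explicit comparison functions and without the hypothesis on shifted inputs.

**Theorem 4.3** *(Explicit dISS Estimate):* Suppose that (1) admits a dISS Lyapunov functional. Set $\theta=\psi_1^{-1}\circ\psi_2$ and $\gamma=\theta\circ\chi$. Then every trajectory satisfies
$$
w(t)\le\max\{\beta(w(0),t),\ \gamma(\|u\|_c)\},\qquad t\ge0, \tag{4}
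$$
where
$$
\beta(r,t)=\theta\big((1+\psi_2(r))\,M(r,t)\big),\qquad
M(r,t)=\max_{0\le z\le\theta(r)}\frac{z}{1+t\,\alpha(z)}. \tag{5}
$$
Moreover, $\gamma\in\mathcal K$ and $\beta\in\mathcal{KL}$, so (1) is dISS.

*Proof:* **The estimate.** Fix $t$, and put $r=w(0)$ and $c=\psi_2(\chi(\|u\|_c))$. If $v(t)\le c$, then (2) gives $w(t)\le\gamma(\|u\|_c)$. So assume $v(t)>c$.

By (2) and (3), we have $\dot v\le-\alpha(w)\le0$ wherever $v>c$. This is the case on all of $[0,t]$, since a last time $a<t$ with $v(a)\le c$ would give $v(t)\le v(a)\le c$. Hence $v$ is nonincreasing on $[0,t]$.

By the mean value theorem, $v(0)-v(t)=-t\,\dot v(s)$ for some $s\in[0,t]$. Let $z=w(s)$. Then (2) yields
$$
\begin{aligned}
t\,\alpha(z)&\le v(0)-v(t)\le\psi_2(r),\\
\psi_1(z)&\le v(s)\le v(0)\le\psi_2(r),\\
\psi_1(w(t))&\le v(t)\le v(s)\le\psi_2(z).
\end{aligned} \tag{6}
$$
The second line says that $z\le\theta(r)$. Together with the first, it gives
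$$
z=(1+t\,\alpha(z))\,\frac{z}{1+t\,\alpha(z)}\le(1+\psi_2(r))\,M(r,t).
$$
The third line now gives $w(t)\le\theta(z)\le\beta(r,t)$, which proves (4).

**The function classes.** Clearly $\theta\in\mathcal K_\infty$ and $\gamma\in\mathcal K$. The substitution $z=\tau\theta(r)$ expresses $M$ as the maximum of a jointly continuous function over $\tau\in[0,1]$, so $M$ is continuous. It is nondecreasing in $r$ and vanishes exactly when $r=0$. Since $1+\psi_2$ is strictly increasing, $\beta(\cdot,t)\in\mathcal K$.

Fix $r>0$. Every maximizer in (5) has $z>0$, hence $\alpha(z)>0$, so $M(r,\cdot)$ is strictly decreasing. For $0<\varepsilon<\theta(r)$,
$$
M(r,t)\le\max\Big\{\varepsilon,\ \frac{\theta(r)}{1+t\min_{[\varepsilon,\theta(r)]}\alpha}\Big\},
$$
and the right side equals $\varepsilon$ for large $t$. Thus $M(r,t)\to0$, and $\beta\in\mathcal{KL}$. ∎

Natural candidates such as $W_2^2(\cdot,\rho^*)$ need not be differentiable at every time. The same proof covers them.

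**Corollary 4.4** *(Nonsmooth Functionals):* Theorem 4.3 remains valid if $v$ is only locally absolutely continuous along trajectories, with (2) holding for all $t$ and (3) for almost every $t$.

*Proof:* Such a function is nonincreasing on any interval where $\dot v\le0$ almost everywhere. So only the choice of $s$ changes, and all that is needed of $s$ is $t\,\alpha(w(s))\le v(0)$. If no $s\in[0,t]$ had this property, then $t>0$ and $\dot v\le-v(0)/t$ almost everywhere on $[0,t]$. This would give $v(t)\le0$, contradicting $v(t)>c$. ∎

**Remark 4.1** *(Dissipative and Local Forms):* An inequality $\dot v\le-\eta(w)+\sigma(\|u_t\|_{\mathcal U})$ with $\eta,\sigma\in\mathcal K_\infty$ implies (3) with $\alpha=\eta/2$ and $\chi=\eta^{-1}\circ(2\sigma)$. This is the sufficient condition of [1, Corollary 4.4]. The proof of Theorem 4.3 treats one trajectory at a time. It therefore also gives the local version in [1, Remark 4.2], where states lie in a forward invariant set and inputs obey a fixed bound. •

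### B. Relationship with earlier proofs

Every approach uses some form of the observation that $v$ cannot cross the level $c$ upwards. The difference lies in what follows it.

**Remark 4.2** *(Comparison Principle):* Written out in full, the route of [1], [4] has three further stages.

1. It turns (3) into a closed inequality $\dot v\le-\tilde\alpha(v)$. The choice $\tilde\alpha=\alpha\circ\psi_2^{-1}$ in [1, Appendix II] presumes that $\alpha$ is nondecreasing. For instance, if $v=w$ and $\psi_2(z)=2z$, that step asserts $\alpha(z)\ge\alpha(z/2)$, which fails for $\alpha(z)=z/(1+z^2)$ at $z=2$. A general $\alpha$ calls for an auxiliary minorant, or for a rescaling of $V$ as in [8, Proposition 2.10].
2. It solves a scalar comparison equation, typically by inverting a primitive of $1/\tilde\alpha$ after modifying $\tilde\alpha$ near $0$.
3. It proves that this solution dominates $v$, and that it defines a $\mathcal{KL}$ function, including at the origin.

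The proof of Theorem 4.3 has no counterpart of the first two stages or of the domination argument. It evaluates the given $\alpha$ at one point of the trajectory, so monotonicity of $\alpha$ never matters. •

**Remark 4.3** *(Superposition):* The route of [7], [8] also uses a residence-time estimate. It derives from it an attraction time for each radius and tolerance. These times must then be regularized and inverted or interpolated to produce a $\mathcal{KL}$ function. The quotient in (5) replaces that construction, because its maximum is already continuous and monotone. •

**Remark 4.4** *(Rates):* Theorem 4.3, like the original statement, makes no claim about optimal rates, and (5) can decay more slowly than the comparison solution. Exponential decay is still available from (6). Suppose that $\alpha\ge k\psi_2$ for some $k>0$, and that $v(t)>c$. The first and third lines of (6) give $v(t)\le v(0)/(1+kt)$. Applying this on $n$ equal subintervals of $[0,t]$ and letting $n\to\infty$ gives $v(t)\le e^{-kt}v(0)$. •

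## V. Perturbed Gradient Flows

We illustrate the result with the two Lyapunov functionals used in [1, Propositions 5.1 and 5.3]. Section IV does not depend on this section.

Let $G$ have first variation $\phi$, minimum value $G^*$, and set of minimizers $\mathfrak P^*$. Consider
$$
\partial_t\rho_t=\nabla\cdot\big(\rho_t(\nabla\phi+\zeta_{u_t}(\rho_t))\big),\qquad
\|\zeta_u(\rho)\|_\rho^2\le\sigma(\|u\|_{\mathcal U}), \tag{7}
$$
where $\sigma\in\mathcal K_\infty$. We write $\zeta=\zeta_{u_t}(\rho_t)$.

**Proposition 5.1** *(Gradient Dominated Functionals):* Suppose that, for some $\lambda>0$, some $\psi\in\mathcal K_\infty$, and all $\rho$,
$$
\tfrac\lambda2W_2^2(\rho,\mathfrak P^*)\le G(\rho)-G^*\le\psi(W_2(\rho,\mathfrak P^*)),\qquad
\|\nabla\phi\|_\rho^2\ge2\lambda(G(\rho)-G^*).
$$
Suppose also that the chain rule $\frac{d}{dt}G(\rho_t)=-\langle\nabla\phi,\nabla\phi+\zeta\rangle_{\rho_t}$ holds at all times along trajectories. Then (7) is dISS.

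The upper bound $\psi$, which we take as a hypothesis, is obtained in [1] from local $l$-smoothness.

*Proof:* Take $V=G-G^*$, which satisfies (2), and $\chi=2\sqrt\sigma/\lambda$. The hypotheses give $\|\nabla\phi\|_{\rho_t}\ge\lambda w$. If $w\ge\chi(\|u_t\|_{\mathcal U})$, then $\|\zeta\|_{\rho_t}\le\frac12\|\nabla\phi\|_{\rho_t}$. By the Cauchy–Schwarz inequality,
$$
\dot v\le-\tfrac12\|\nabla\phi\|_{\rho_t}^2\le-\tfrac{\lambda^2}{2}w^2 .
$$
Theorem 4.3 applies. ∎

The next result uses [10, Theorem 8.4.7 and Remark 8.4.8], which state the following. Let $\rho_t$ be a locally absolutely continuous curve in $\mathcal P_2(\mathbb R^d)$ that solves the continuity equation with a Borel velocity $b_t$, where $\|b_t\|_{\rho_t}$ is locally integrable. Fix $\rho^*\in\mathcal P_2(\mathbb R^d)$. Then, for almost every $t$ and every optimal coupling $\pi$ of $\rho_t$ and $\rho^*$,
$$
\frac{d}{dt}\,\frac12W_2^2(\rho_t,\rho^*)=\int\langle b_t(x),x-y\rangle\,\mathrm d\pi(x,y). \tag{8}
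$$

**Proposition 5.2** *($\lambda$-Convex Functionals):* Suppose that $\mathfrak P^*=\{\rho^*\}$ and that the trajectories of (7) have the regularity required for (8). Let $\lambda>0$, and assume that each $\rho$ has an optimal coupling $\pi$ with $\rho^*$ for which
$$
G^*\ge G(\rho)+\int\langle\nabla\phi(x),y-x\rangle\,\mathrm d\pi+\tfrac\lambda2W_2^2(\rho,\rho^*).
$$
Then (7) is dISS.

*Proof:* Take $V=\frac12W_2^2(\cdot,\rho^*)$, which satisfies (2) and is locally absolutely continuous along trajectories. By (8), the convexity inequality and $G\ge G^*$, for almost every $t$,
$$
\dot v=\int\langle\nabla\phi(x)+\zeta(x),y-x\rangle\,\mathrm d\pi\le-\tfrac\lambda2w^2+\|\zeta\|_{\rho_t}\,w .
$$
Thus (3) holds almost everywhere with $\chi=4\sqrt\sigma/\lambda$ and $\alpha(z)=\lambda z^2/4$. Corollary 4.4 applies. ∎

## VI. Conclusions

The dISS Lyapunov theorem follows from the mean value theorem and the explicit function (5). The proof keeps the original gain and handles every continuous positive definite decay rate. It uses only the scalar relations (2) and (3), so it applies unchanged to trajectories in any metric space along which these relations hold.
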